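# First-order dominance beyond the bivariate case: near-linear checking algorithms when at most two attributes are finely graded

Claude

*Autonomous unpublished manuscript*

**Abstract** Range and Østerdal showed that first-order dominance on a bivariate grid of $n$ outcomes can be checked in $O(n)$ time, and asked what is possible with more attributes. We give two algorithms that, like theirs, accept arbitrary real probability masses. The first handles an additional binary attribute in deterministic $O(n\log n)$ time, using only additions, subtractions and comparisons. The second handles any number of attributes. Let $q$ be the number of level combinations of all attributes but two, and let $N$ be the number of outcomes at which the distributions differ. Given these outcomes, a strongly polynomial Las Vegas algorithm decides dominance in expected time $O(Nq^2\log^{O(1)}N)$, with Wice's integer maximum flow algorithm as a subroutine. This is near-linear when $q$ is polylogarithmic. For fixed $q\ge2$ and two attributes of equal size, the best published bound we know for real masses is $n^{3/2+o(1)}$. Whether linear time is attainable beyond two attributes remains open.

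**Keywords** Multivariate first-order dominance · Usual stochastic order · Checking algorithm · Strongly polynomial algorithm · Monge matrix

**Mathematics Subject Classification** 60E15 · 90C08 · 68Q25

## 1 Introduction

First-order dominance ranks distributions without requiring any judgment about how attributes should be weighed against each other. This makes it useful in probability and decision theory [16] and in multidimensional welfare comparisons [3]. A distribution $f$ dominates a distribution $g$ if $g$ arises from $f$ by moving mass to worse outcomes. Equivalently, $g$ puts at least as much mass as $f$ on every lower comprehensive set (see [13]).

Range and Østerdal [14] proved that this can be checked in $O(n)$ time when the $n$ outcomes form a bivariate grid. Their algorithm is exact, and its running time does not depend on the size or precision of the masses. This matters in applications: Müller and Wiesel [10] report that very small tail probabilities affect the answer in the numerical example of [14]. For more attributes, Range and Østerdal give a maximum flow formulation and ask whether linear time is possible.

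Flow algorithms have since improved, in two different senses. For integer data, almost-linear time was achieved by Chen et al. [4]. Wice [18] gave a randomized near-linear algorithm, whose overhead is polylogarithmic in the network size and the largest capacity. For real data, the best published bound we know is due to Dadush et al. [5], who solve a network with $M$ arcs and a given tree-depth decomposition of depth $D$ in time $M^{1+o(1)}D$. On a square grid with one additional binary attribute this gives $n^{3/2+o(1)}$. Thus a single binary attribute opens a polynomial gap to the bivariate bound.

We reduce this gap to a logarithmic factor for one binary attribute, and to a polylogarithmic factor for any bounded number of attributes with boundedly many levels.

- With two arbitrary attributes and a binary third one, the largest violation of dominance can be computed deterministically in $O(n\log n)$ time (Theorem 1). This also improves on the general flow bounds for integer masses.
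- With two arbitrary attributes and further attributes having $q$ level combinations, dominance can be decided in expected time $O(Nq^2\log^{O(1)}N)$, given the $N\le n$ outcomes at which $f$ and $g$ differ (Theorem 2). The masses may be arbitrary reals, and the answer is always correct.

Both algorithms exhibit a violated lower comprehensive set when dominance fails. Unlike those of [14], they do not construct the transfers when it holds.

The first algorithm builds on the divide-and-conquer computation of boundary distances in a grid by Apostolico et al. [2] and Schmidt [15], and on the matrix search of Aggarwal et al. [1]. Those grid algorithms optimize one path at a time. We need two paths with different weights that must not cross. Dynamic programming over pairs of heights, as used by Felzenszwalb and Veksler [7], takes $O(n^{3/2})$ time on a square grid. Our observation is that the paths can obstruct each other only while both are in the same subrectangle, so that just one block of the table requires recursion.

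The second algorithm follows the rounding and contraction approach of Orlin [11], and the use of compact networks in [12] and [5]. The closest result is the tree-depth theorem of [5]. We allow each node of the decomposition to hold an entire chain of outcomes, which reduces the depth from polynomial to $O(q\log N)$. Recording reachability by first and last positions on chains is an idea of Jagadish [8] and Thorup [17]. The recursion over successively smaller networks is in the spirit of Eppstein [6].

Section 2 fixes notation. Section 3 gives the two characterizations on which the algorithms rest, and Sect. 4 presents the algorithms. Section 5 discusses what remains open. Proofs are collected in the appendix.

## 2 Notation and definitions

We follow the notation of [14]. The outcome set is $X=X_1\times\dots\times X_m$, where $X_j=\{1,\dots,n_j\}$, $n_j\ge2$ and $m\ge2$. It is ordered coordinatewise, and $n=|X|$. Put
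$$Q=X_3\times\dots\times X_m,\qquad q=|Q|,$$
with $q=1$ if $m=2$. It is best to number the attributes so that the first two are the largest.

Let $L(\mathbf x)=\{\mathbf y\in X:\mathbf y\le\mathbf x\}$. A set $Y$ is *lower comprehensive* if $L(\mathbf x)\subseteq Y$ for all $\mathbf x\in Y$. For probability mass functions $f$ and $g$, write $s=f-g$ and $s(Y)=\sum_{\mathbf x\in Y}s(\mathbf x)$. Then $f$ first-order dominates $g$ if and only if
$$s(Y)\le0\quad\text{for every lower comprehensive }Y\subseteq X.\tag{1}$$
Let $V=\{\mathbf x:s(\mathbf x)\ne0\}$ and $N=|V|$. We assume $f\ne g$, so that $N\ge2$.

Arithmetic operations and comparisons on masses have unit cost, as do ordinary operations on indices. The size $|H|$ of a directed graph is its number of vertices plus its number of arcs. We use two results from the literature.

**Matrix search** [1]. Suppose that a matrix $K$ with entries in a totally ordered set satisfies
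$$K(p,u)<K(p,u')\ \Longrightarrow\ K(p',u)<K(p',u')\qquad\text{for all }p<p',\ u<u'.\tag{2}$$
Then the leftmost maximum of every row can be found in time linear in the number of rows plus the number of columns, provided that entries can be evaluated and compared in constant time.

**Integer maximum flow** [18, Theorem 2.1 and Corollary 5.1]. In a network of size $M$ with integer capacities at most $C$, a Las Vegas algorithm finds an integral maximum flow and a minimum cut in expected time $O(M\log^{O(1)}(M+C))$.

**Example 1** Let $X=\{1,2\}^3$. Let $f$ put mass $1/3$ on each of $(2,1,1)$, $(1,2,1)$ and $(1,1,2)$. Let $g$ put mass $2/3$ on $(1,1,1)$ and $1/3$ on $(2,1,2)$. On the first two attributes, the marginal of $f$ dominates that of $g$. However, the set $Y$ of outcomes with at most one coordinate equal to 2 has $s(Y)=1/3$, so $f$ does not dominate $g$.

## 3 Two characterizations

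### 3.1 Relation to ordered pairs of routes

In this subsection, $m=3$ and $n_3=2$. A lower comprehensive set $Y$ is determined by its heights $y_i^\ell=|\{j:(i,j,\ell)\in Y\}|$. The possible heights are exactly those satisfying
$$n_2\ge y^\ell_1\ge\dots\ge y^\ell_{n_1}\ge0\quad(\ell=1,2),\qquad y_i^1\ge y_i^2\quad(1\le i\le n_1).\tag{3}$$
With $W_\ell(i,y)=\sum_{j\le y}s(i,j,\ell)$, we have $s(Y)=\sum_{\ell}\sum_iW_\ell(i,y_i^\ell)$.

Consider *wires* numbered $0,\dots,n_1+n_2$. For each column $1\le i\le n_1$ and row $0\le y\le n_2$ there is a *gate* $(i,y)$, which joins wires $i+y-1$ and $i+y$. The gates are executed by increasing $i$, and within a column by decreasing $y$.

Two *tokens* travel on the wires. When a gate is executed, a token on one of its two wires may leave on either of them. A token on any other wire stays where it is. Token $\ell$ collects the weight $W_\ell(i,y)$ if it leaves gate $(i,y)$ on the upper wire $i+y$, and nothing if it leaves on the lower wire.

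The successive positions of a token form its *route*. A pair of routes is *ordered* if, initially and after each gate, the wire of token 1 is at least that of token 2.

**Lemma 1** *The maximum of $s(Y)$ over lower comprehensive sets equals the maximum total weight of an ordered pair of routes that start on wire $n_2$ and end on wires numbered at least $n_1$. The heights of a maximizing set can be read from a maximizing pair.*

The set in Example 1 has heights $(2,1)$ in layer 1 and $(1,0)$ in layer 2. The corresponding routes have weights $0$ and $1/3$.

### 3.2 A characterization by blocks

Now let $m$ be arbitrary. Call $U\subseteq V$ *violating* if $s(U)>0$ and $L(\mathbf x)\cap V\subseteq U$ for all $\mathbf x\in U$. For such a set, $\bigcup_{\mathbf x\in U}L(\mathbf x)$ violates (1). Conversely, if $Y$ violates (1), then $Y\cap V$ is violating.

We maintain a list of *links*, which are pairs of outcomes in $V$. The list is initially empty. It is *safe* if no violating set contains exactly one end of a link. The connected components formed by the links are called *blocks*. Each block has a *representative* $\mathbf x$, and its *balance* $b(\mathbf x)$ is the sum of $s$ over the block. When blocks merge, one of their representatives is retained.

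Write $\mathbf x\succeq\mathbf y$ if $\mathbf y$ can be reached from $\mathbf x$ by steps that either go to a smaller outcome of $V$ or follow a link in either direction. If the list is safe, every violating set is a union of blocks and is closed downwards under $\succeq$. In particular, if the list is safe and
$$\Delta=\max_{\mathbf x}|b(\mathbf x)|$$
is zero, then $f$ dominates $g$.

If $\Delta>0$, we carry out a *phase*, defined as follows. Put $\delta=\Delta/N^5$, and let $\tilde b(\mathbf x)$ be $b(\mathbf x)/\delta$ rounded towards zero to an integer. A block is *active* if $|b(\mathbf x)|\ge\delta$. Let $A$ be the set of representatives of active blocks.

Regard positive values of $\tilde b$ as supplies and negative values as demands. A supplier $\mathbf x$ may serve a customer $\mathbf y$ if $\mathbf x\succeq\mathbf y$. Find a plan $z$ that transports as much as possible without exceeding any supply or demand, and let $e$ be the unsent supply. By the max-flow min-cut theorem, there is a set $A'\subseteq A$ that is closed downwards under $\succeq$ within $A$ and has $\tilde b(A')=e$.

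If $e\ge N$, the phase *fails*. Otherwise, call a pair *heavy* if $z(\mathbf x,\mathbf y)\ge2N$, and add a spanning forest of the heavy pairs to the list of links.

**Lemma 2** *Suppose that the list is safe and $\Delta>0$.*

1. *If the phase fails, then $\{\mathbf y\in V:\mathbf x\succeq\mathbf y\text{ for some }\mathbf x\in A'\}$ is violating.*
2. *Otherwise, the extended list is safe, and all new balances have absolute value at most $\Delta/N$.*

**Lemma 3** *Starting from the empty list, the sum of $|A|$ over all phases is at most $12N$. The process therefore terminates, and $f$ dominates $g$ if and only if no phase fails.*

Each phase uses only small integers, and the phases together involve only $O(N)$ active blocks. The difficulty is to obtain the relation $\succeq$ among these blocks without inspecting the whole instance in every phase.

## 4 Two algorithms beyond the bivariate case

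### 4.1 A binary third attribute

We use the setting of Sect. 3.1. A *rectangle* $B$ consists of the gates in an interval of $c$ columns and an interval of $r$ rows. Its gates are executed in the inherited order, and they act on an interval $I_B$ of $c+r$ wires.

A *split* divides $B$ into rectangles $B'$ and $B''$. Either $B'$ has the smaller column numbers, or it has the larger row numbers.

**Lemma 4** *Executing all of $B'$ and then all of $B''$ allows the same endpoints and weights as executing $B$, both for single routes and for ordered pairs.*

For $u,p\in I_B$, let $M_B^\ell(u,p)$ be the largest weight of a route of token $\ell$ through $B$ from wire $u$ to wire $p$. It is $-\infty$ if there is no such route. For a vector $v$ on $I_B$ with entries in $\mathbb R\cup\{-\infty\}$, define
$$(v\otimes M_B^\ell)(p)=\max_{u\in I_B}\{v(u)+M_B^\ell(u,p)\}.$$

**Lemma 5** *Given $M_B^\ell$ and $v$, the vector $v\otimes M_B^\ell$ and maximizing indices can be computed in $O(|I_B|)$ time.*

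A *table* $F$ on $I_B$ assigns a value in $\mathbb R\cup\{-\infty\}$ to each pair $p_1\ge p_2$ in $I_B$. To *advance* $F$ through $B$ is to replace each entry $F(p_1,p_2)$ by the maximum of $F(u_1,u_2)+w$, taken over all ordered pairs of routes through $B$ from some $(u_1,u_2)$ to $(p_1,p_2)$, where $w$ is the weight of the pair. Algorithm 1 advances a table and also returns $M_B^1$ and $M_B^2$.

**Algorithm 1** Advance$(B,F)$

- **Step 0:** If $B$ is a single gate, enumerate the possibilities and return. Otherwise, split $B$ into $B'$ and $B''$ by halving its longer side.
- **Step 1:** For $C=B'$ and then for $C=B''$, do the following.
  - (a) Apply Advance to $C$ and the entries of $F$ with $p_1,p_2\in I_C$. This also yields $M_C^1$ and $M_C^2$.
  - (b) For each $p_2\in I_B$ below $I_C$, replace the vector $v=(F(p_1,p_2))_{p_1\in I_C}$ by $v\otimes M_C^1$.
  - (c) For each $p_1\in I_B$ above $I_C$, replace the vector $v=(F(p_1,p_2))_{p_2\in I_C}$ by $v\otimes M_C^2$.
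- **Step 2:** For each $\ell$ and $u\in I_B$, start with the vector that is $0$ at $u$ and $-\infty$ elsewhere. Multiply its part on $I_{B'}$ by $M_{B'}^\ell$, and then its part on $I_{B''}$ by $M_{B''}^\ell$. The result is row $u$ of $M_B^\ell$.

**Theorem 1** *Let $X=X_1\times X_2\times\{1,2\}$, and let $f$ and $g$ have arbitrary real masses. The maximum of $s(Y)$ over lower comprehensive sets, and a set attaining it, can be computed deterministically in time*
$$O\big(n\log\min\{n_1,n_2\}\big).$$
*In particular, first-order dominance can be decided within this bound. The only operations performed on masses are additions, subtractions and comparisons.*

### 4.2 Any number of further attributes

We now implement the phases of Sect. 3.2. Put
$$h=q(\lfloor\log_2N\rfloor+1).$$
Fix a rooted tree $T$ with at most $h$ nodes on any path from the root. Every node counts as its own ancestor and descendant. A *chain network* is a directed graph $H$ with a map $\tau$ from its vertices to the nodes of $T$ such that:

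- **(H1)** For every arc $uv$, one of $\tau(u)$ and $\tau(v)$ is an ancestor of the other.
- **(H2)** For every node $t$, the vertices assigned to $t$ are listed in an order in which they form a directed path $C_t$, possibly empty.

A chain network *represents $\succeq$ on* $S\subseteq V$ if it comes with a map $\lambda$ from $S$ to its vertices such that $\mathbf x\succeq\mathbf y$ holds exactly when $\lambda(\mathbf x)$ reaches $\lambda(\mathbf y)$. The map need not be injective.

**Lemma 6** *In $O(Nh^2)$ time one can construct a tree $T$ and an acyclic chain network $H_0$ of size $O(Nh)$ that represents the coordinatewise order on $V$.*

The next lemma says that chain networks can absorb links and can be reduced to any subset of outcomes, without any increase in $h$.

**Lemma 7 (Compression)** *Let $H$ represent $\succeq$ on $S$. Suppose that links $(\mathbf x_1,\mathbf y_1),\dots,(\mathbf x_k,\mathbf y_k)$ with ends in $S$ are added in this order, and that $\mathbf x_i\succeq\mathbf y_i$ holds when the $i$th link is added. Here $k=0$ is allowed. For any nonempty $S'\subseteq S$, an acyclic chain network of size $O(h|S'|)$ representing the new relation on $S'$ can be computed in time $O(h(|H|+|S|+k))$.*

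Algorithm 2 keeps a network for the blocks with the largest absolute balances. It returns to a larger network only when a block that was left out becomes active. The links, the blocks, $\Delta$ and $A$ are global. The initial call is Process$(\lceil\log_2N\rceil,V,H_0)$.

**Algorithm 2** Process$(j,S,H)$

Here $S$ consists of at most $2^j$ representatives, and $H$ represents $\succeq$ on $S$.

- **Step 1:** If $\Delta=0$, stop the entire algorithm with TRUE. If $A\not\subseteq S$, return to the caller.
- **Step 2:** Do one of the following.
  - If $|A|>2^{j-1}$, carry out one phase by a maximum flow computation in $H$. If it fails, stop the entire algorithm with FALSE.
  - Otherwise, let $S'$ consist of the $\min\{2^{j-1},|S|\}$ members of $S$ with the largest $|b|$. Compress $H$ to a network $H'$ for $S'$, and call Process$(j-1,S',H')$.
- **Step 3:** Remove from $S$ the outcomes that have ceased to be representatives. Replace $H$ by its compression to this set, including all links created during Step 2. Go to Step 1.

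**Theorem 2** *Let $m\ge2$, let $f$ and $g$ have arbitrary real masses, and suppose that $V$ and the values of $s$ on $V$ are given. Algorithm 2 decides whether $f$ first-order dominates $g$, and produces a violating set if it does not. It uses:*

1. *$O(Nq^2\log^3N)$ deterministic operations; and*
2. *maximum flow computations in networks of total size $O(Nq\log N)$, with integer capacities at most $N^6+1$.*

*With the flow algorithm of [18], the answer is always correct and the expected running time is*
$$O\big(Nq^2\log^{O(1)}N\big).$$
*For rational masses, all numbers have encoding length polynomial in that of the input.*

If the input is a full table, extracting $V$ takes an additional $O(n+Nm)$ time. The first two coordinates are used only in comparisons. Hence the theorem also covers finitely supported distributions on $\mathbb R^2\times Q$, without expanding their supports into a grid.

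## 5 Final remarks

The bivariate bound of [14] survives, up to one logarithm, the addition of a binary attribute. With randomization, it survives up to polylogarithmic factors the addition of any attributes with polylogarithmically many level combinations. Neither result places a restriction on the masses.

These results do not settle the linear-time question of [14]. We do not know whether the logarithm in Theorem 1 can be removed. Theorem 2 is not near-linear when three attributes are all finely graded, since $q$ is then a power of $n$. It would also be useful to recover the diminishing transfers within the same bounds.

## A Proofs

The proofs follow the order of the statements. One auxiliary result, Lemma A1, appears just before it is needed.

**Proof of Lemma 1** Put $y_0=n_2$, and suppose that a token enters column $i$ on wire $i-1+y_{i-1}$. The first gate it meets is $(i,y_{i-1})$. Each time it takes the lower exit of a gate in a positive row, it meets the next gate of the column.

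If it takes the upper exit of gate $(i,y_i)$, it collects $W_\ell(i,y_i)$ and stays on wire $i+y_i$ for the rest of the column. If it takes the lower exit of gate $(i,0)$, it stays on wire $i-1<n_1$ forever. Thus routes from wire $n_2$ to wires at least $n_1$ correspond bijectively to sequences $n_2\ge y_1\ge\dots\ge y_{n_1}\ge0$, and have weight $\sum_iW_\ell(i,y_i)$.

After column $i$, the token is on wire $i+y_i$. An ordered pair therefore satisfies $y_i^1\ge y_i^2$. Conversely, immediately after gate $(i,y)$ the token is on wire
$$i-1+\min\{y,y_{i-1}\}+\max\{0,y_i-y+1\}.$$
This expression is nondecreasing in both heights, so heights satisfying (3) give an ordered pair. □

**Proof of Lemma 2** Every block satisfies $|b-\delta\tilde b|<\delta$. Hence every union $U$ of blocks satisfies
$$|s(U)-\delta\tilde b(U)|<N\delta,\tag{4}$$
where $\tilde b(U)$ is the sum over the representatives in $U$.

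For part 1, let $U$ be the stated set. It is a union of blocks and is closed downwards. Its active representatives are exactly those in $A'$. Thus $\tilde b(U)=e\ge N$, and (4) gives $s(U)>0$.

For part 2, let $U$ be violating and let $(\mathbf x,\mathbf y)$ be heavy. Since $U$ is closed under $\succeq$, it can separate the pair only if $\mathbf y\in U$ and $\mathbf x\notin U$. Suppose that this happens. Everything sent by suppliers in $U$ goes to customers in $U$, and these customers also receive $z(\mathbf x,\mathbf y)$ from outside. Consequently,
$$\tilde b(U)\le e-z(\mathbf x,\mathbf y)<N-2N=-N.$$
By (4), $s(U)<0$, a contradiction. The extended list is therefore safe.

Applying (4) to $V$ shows that total supply and total demand differ by less than $N$. The unmet demand is thus less than $2N$. There are at most $N^2/4$ supplier–customer pairs, and every pair joining different new blocks carries less than $2N$. Each new block $U$, including any unchanged block, therefore satisfies $|\tilde b(U)|\le2N+N^3/2$. Since $N\ge2$, (4) gives
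$$|s(U)|\le(3N+N^3/2)\,\delta\le N^4\delta=\Delta/N.\qquad\square$$

**Proof of Lemma 3** Suppose that a block is active in a phase with parameter $\Delta$, so that $|b|\ge\Delta/N^5$. If the same block still exists $k$ phases later, Lemma 2 gives $|b|\le\Delta/N^k$. Hence $k\le5$, and the block is active in at most six phases.

Blocks change only by merging, so at most $2N-1$ different blocks ever exist. This proves the bound. Every phase has an active block, so the process ends, either with a failure or with $\Delta=0$. Lemma 2 shows that the conclusion is correct in both cases. □

**Proof of Lemma 4** A split between columns does not change the order of execution. For a split between rows, the only pairs of gates whose order changes are $(i,y)\in B''$ and $(i',y')\in B'$ with $i<i'$ and $y<y'$. Since $i'+y'\ge i+y+2$, these gates have no wire in common.

It therefore suffices to interchange two consecutive gates on disjoint wires. Each token meets at most one of them, so its possible endpoints and weights are unaffected. If both tokens meet the same gate, the other gate is irrelevant. In every other case, neither gate can change the relative order of the tokens. Hence the ordering condition is also unaffected. □

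**Proof of Lemma 5** Write $M=M_B^\ell$. Renumber the columns of $B$ as $1,\dots,c$ and its wires as $1,\dots,c+r$.

We first show that
$$M(u,p)>-\infty\iff-r\le p-u\le c.\tag{5}$$
Column $i$ acts on the wires $i,\dots,i+r$. It can take a token from a wire $u$ in this range to any wire between $i$ and $\min\{u+1,i+r\}$, and to no other. A token starting on $u$ is first affected by column $i_0=\max\{1,u-r\}$. It never goes below wire $i_0$, and it rises by at most one in each column. This proves necessity.

For sufficiency, let the token move as high as possible in each column. It then lies in the range of every column from $i_0$ onwards, and finishes on wire $\min\{u+c,c+r\}$. By descending in column $p$ instead, it can finish on any wire $p$ with $i_0\le p\le c$. By descending in column $c$, it can finish on any wire between $c$ and $\min\{u+c,c+r\}$. This proves (5).

Next, let $u<u'$ and $p<p'$, and suppose that all four corresponding entries are finite. We claim that
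$$M(u,p)+M(u',p')\ge M(u,p')+M(u',p).\tag{6}$$
Take best routes from $u$ to $p'$ and from $u'$ to $p$, both with the weights $W_\ell$. Consider the first gate after which the first route is no longer strictly below the second. Both routes must enter this gate, because otherwise their order could not change. Exchange their exits and their remaining parts. The weight collected at a gate depends only on the exit, so we obtain routes from $u$ to $p$ and from $u'$ to $p'$ with the same total weight. This proves (6).

Discard all $u$ with $v(u)=-\infty$. If none remain, the product is identically $-\infty$. Otherwise, let $\varphi(t)$ be the distance from $t$ to the interval $[-r,c]$, and define the lexicographically ordered keys
$$K(p,u)=\begin{cases}(0,\ v(u)+M(u,p))&\text{if }\varphi(p-u)=0,\\(-\varphi(p-u),\ 0)&\text{otherwise.}\end{cases}$$

To verify (2), fix $u<u'$ and put $D(p)=\varphi(p-u)-\varphi(p-u')$. Since $\varphi$ is convex, $D$ is nondecreasing. Suppose that $K(p,u)<K(p,u')$ and $p<p'$. Then $D(p')\ge D(p)\ge0$. If $D(p')>0$, the required inequality follows from the first coordinates.

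Otherwise $D(p)=D(p')=0$. The strict inequality at $p$ then forces $\varphi(p-u)=\varphi(p-u')=0$. Thus $p'-u>p'-u'>-r$. On $[-r,\infty)$, the function $\varphi$ takes the same value at two different points only if that value is zero. All four entries of $M$ are therefore finite, and (6) gives $K(p',u)<K(p',u')$.

Matrix search now finds all row maxima in $O(c+r)$ time. The desired entry of the product is the second coordinate of the maximum if its first coordinate is zero, and is $-\infty$ otherwise. □

**Proof of Theorem 1** We prove by induction on the number of gates that Algorithm 1 is correct. By Lemma 4, it suffices to advance the table through $B'$ and then through $B''$.

While a rectangle $C$ is executed, no token enters or leaves $I_C$. There are three cases.

- If both tokens lie in $I_C$, Step 1(a) is correct by induction.
- If exactly one lies in $I_C$, the other is stationary and lies beyond one end of $I_C$. Every route of the moving token then respects the ordering. Steps 1(b) and 1(c) give the required maxima.
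- If neither lies in $I_C$, the entry does not change.

Step 2 is correct by the single-route part of Lemma 4.

Let $\Theta(k)$ be the largest running time on a rectangle whose sides are at most $k$. Apart from recursion, a call copies $O(k^2)$ entries and computes $O(k)$ products. By Lemma 5, this takes $O(k^2)$ time. After at most two splits, both sides are at most $\lceil k/2\rceil$. Hence
$$\Theta(k)\le4\,\Theta(\lceil k/2\rceil)+O(k^2),$$
and so $\Theta(k)=O(k^2\log k)$.

By exchanging the first two attributes, assume that $n_1\ge n_2$. Compute the weights $W_\ell$ by prefix sums, and put $k=n_2+1$. Divide the columns into $\lceil n_1/k\rceil=O(n_1/k)$ consecutive groups of at most $k$ columns. Each group, with all rows, is a rectangle.

Start with $F(n_2,n_2)=0$ and all other entries equal to $-\infty$, and advance through these rectangles in turn. After a rectangle ending in column $i$, discard entries that use a wire below $i$, since such a token cannot finish on a wire at least $n_1$. The remaining wires $i,\dots,i+n_2$ belong to the next rectangle, if there is one. Set the other entries of its table to $-\infty$.

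By Lemma 1, the largest entry remaining at the end is $\max_Ys(Y)$. The total time is $O(n_1k\log k)=O(n\log n_2)$. Storing the maximizing choices allows us to trace back an optimal pair of routes, and hence an optimal set, within the same bound. □

**Proof of Lemma 6** Write an outcome as $\mathbf x=(x_1,x_2,x')$ with $x'\in Q$. Build a balanced binary search tree on the distinct values of $x_2$ occurring in $V$. Replace each node $\xi$ by a path of $q$ nodes $(\xi,w)$, $w\in Q$, and attach the children of $\xi$ below the last node of this path. The resulting tree $T$ has at most $h$ nodes on any path from the root.

For each $\mathbf x\in V$, each ancestor $\xi$ of $x_2$ in the search tree, and each $w\in Q$, create the point $(x_1,\xi,w)$ and assign it to $(\xi,w)$. Identify equal points. Note that $\mathbf x$ is one of its own points, and put $\lambda(\mathbf x)=\mathbf x$.

Whenever a point created for $\mathbf x$ is different from $\mathbf x$ and comparable with it, join the two by an arc from the larger to the smaller. Also join the points assigned to each node by a path, in decreasing order of the first coordinate.

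Conditions (H1) and (H2) hold, and the size is $O(Nh)$. Every arc goes to a strictly smaller point, so the network is acyclic and creates no false relations. If $\mathbf y\le\mathbf x$, let $\xi$ be the lowest common ancestor of $x_2$ and $y_2$ in the search tree. Then $y_2\le\xi\le x_2$, and the network contains a path through
$$\mathbf x,\qquad(x_1,\xi,x'),\qquad(y_1,\xi,x'),\qquad\mathbf y,$$
where consecutive points may coincide.

Processing the outcomes in order of $x_1$ produces the paths in sorted order. The time is $O(N\log N+Nhm)$. This is $O(Nh^2)$ because $m\le2+\log_2q$. □

**Lemma A1** *Let $Z$ be a nonempty set of vertices of a chain network that is connected when arc directions are ignored. Then some node in $\tau(Z)$ is an ancestor of every node in $\tau(Z)$.*

**Proof of Lemma A1** Choose $t\in\tau(Z)$ of minimum depth. By (H1), a neighbor of a vertex assigned to a descendant of $t$ is assigned either to a descendant of $t$ or to a proper ancestor of $t$. The latter is impossible within $Z$. The claim follows from connectivity. □

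**Proof of Lemma 7** *Adding the links.* Add the arcs $\lambda(\mathbf y_i)\to\lambda(\mathbf x_i)$ one at a time. By induction, the enlarged graph represents the enlarged relation on $S$. Indeed, the forward direction of each link is already represented by a path when the link is added. Any use of new links, or of new arcs, splits into pieces whose ends come from $S$, and the old graph represents the old relation on those pieces.

Every strongly connected component of the enlarged graph is connected by arcs of $H$ within that component, with directions ignored. This is true initially. When the $i$th arc is added, it merges the components lying on paths from $\lambda(\mathbf x_i)$ to $\lambda(\mathbf y_i)$, and at least one such path exists. Earlier added arcs lie inside components, so the arcs of these paths between different components belong to $H$. The property is therefore preserved.

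After all arcs have been added, contract the strongly connected components and delete loops. Assign each component to its highest node, which exists by Lemma A1.

For an arc $uv$ of $H$, the new nodes of both ends are ancestors of the deeper of $\tau(u)$ and $\tau(v)$. Thus (H1) still holds. Every component assigned to $t$ meets the old path $C_t$. Order these components by their first occurrences on that path, and join consecutive ones by arcs. This restores (H2) without changing reachability. We have obtained an acyclic chain network $G$ of size $O(|H|)$ in time $O(|H|+|S|+k)$.

*Reducing to $S'$.* For a node $t$, let $G_t$ be the subgraph induced by the vertices assigned to descendants of $t$. For $u\in G_t$, let $\operatorname{first}_t(u)$ be the first vertex of $C_t$ reachable from $u$ in $G_t$. Let $\operatorname{last}_t(u)$ be the last vertex of $C_t$ that reaches $u$ in $G_t$. Either may be undefined.

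All values of $\operatorname{first}_t$ are found by searching backwards from the vertices of $C_t$ in order, never revisiting a vertex. Forward searches in the opposite order give $\operatorname{last}_t$. This takes $O(|G_t|)$ time. Each vertex and arc belongs to at most $h$ of the subgraphs $G_t$, so constructing and searching all nonempty ones takes $O(h|G|)$ time.

Retain each vertex $u$ representing a member of $S'$. For every ancestor $t$ of $\tau(u)$, also retain $\operatorname{first}_t(u)$ and $\operatorname{last}_t(u)$ when they are defined, and create the arcs
$$u\to\operatorname{first}_t(u),\qquad\operatorname{last}_t(u)\to u,$$
omitting loops. Finally, join consecutive retained vertices of each $C_t$. The result is a chain network of size $O(h|S'|)$. Each of its arcs corresponds to a path in $G$, so it is acyclic and creates no false relations.

Conversely, consider a path in $G$ from $u$ to $u'$, where both represent members of $S'$. By Lemma A1, there is a node $t$ such that the path lies in $G_t$ and meets $C_t$. Hence $\operatorname{first}_t(u)$ is no later on $C_t$ than $\operatorname{last}_t(u')$. The new network therefore contains a path from $u$ to $u'$. □

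**Proof of Theorem 2** *Correctness.* Whenever Step 2 is entered, $A\subseteq S$. In the recursive case we also have $A\subseteq S'$, because $|A|\le2^{j-1}$ and the active blocks have the largest absolute balances. Since $A$ is nonempty, no recursive call is made at level $j=0$. It follows by induction on $j$ that every execution of Step 2 includes at least one phase.

All links created during this step have their ends in $S$, and satisfy $\mathbf x\succeq\mathbf y$ when created. There are fewer than $|S|$ of them, since each merges two blocks represented in $S$. Lemma 7 therefore applies. Throughout a call at level $j$, the network used in Step 2 is acyclic, has size $O(2^jh)$, and represents the current relation on $S$.

The top-level set always contains all current representatives, so the top-level call never returns in Step 1. The algorithm thus executes exactly the process of Lemma 3 and gives the correct answer.

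*Implementing a phase.* A phase at level $j$ has $|A|>2^{j-1}$, so its network has size $O(|A|h)$. Each $\tilde b(\mathbf x)$ is found by binary search with $O(\log N)$ operations.

Add a source and a sink. For every active representative $\mathbf x$, join $\lambda(\mathbf x)$ to the appropriate one by an arc of capacity $|\tilde b(\mathbf x)|$. Give the arcs of $H$ capacity $N^6+1$, which exceeds the total supply. Since $H$ represents $\succeq$, a maximum flow determines $e$, and the source side of a minimum cut determines $A'$. If the phase fails, one search in $H_0$, together with all links, gives the violating set of Lemma 2.

Otherwise, we recover the plan $z$ by processing the vertices in topological order. The flow on an arc is stored as a list of pairs consisting of a supplier and an amount. At each vertex, concatenate the incoming lists, including those from the source. Cut the result into pieces whose total amounts equal the flows on the outgoing arcs, including those to the sink.

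Each cut divides at most one list entry. Using balanced trees with subtree sums, all these operations take $O(|A|h\log(Nh))$ time. Sorting and adding the entries that reach the sink gives $z$ within the same bound.

By Lemma 3, the flow networks have total size $O(Nh)$, and the remaining work in the phases is $O(Nh\log(Nh))$.

*Counting iterations.* An iteration is one execution of Steps 2 and 3, including a final execution that stops early. Let $J_j$ be the number of iterations at level $j$. Call an iteration *complete* if it is followed by another iteration in the same call. An *activation* is a pair consisting of a phase and a block active in it. There are at most $12N$ activations.

We claim that each complete iteration at level $j$ accounts for at least $2^{j-1}$ activations, occurring in its own phases or in the next phase. This is immediate if the iteration carries out a phase directly.

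Otherwise, its recursive call returned because some representative $\mathbf y\in S\setminus S'$ became active. In particular, $|S'|=2^{j-1}$. The block of $\mathbf y$ was not changed during the call. At the start of the call, every block represented in $S'$ had absolute balance at least $|b(\mathbf y)|$. Each of these blocks was either merged during the call, and was then active, or is unchanged and is active in the next phase. This proves the claim.

Each phase is counted for at most two iterations at a given level. There are therefore at most $48N/2^j$ complete iterations at level $j$. Each call has at most one incomplete iteration, and below the top level there are at most $J_{j+1}$ calls at level $j$. Hence
$$J_j\le48N/2^j+J_{j+1},$$
where the last term is replaced by 1 at the top level. It follows that $J_j=O(N/2^j)$.

*Total time.* Selecting $S'$ and performing the compressions take $O(2^jh^2)$ time per iteration at level $j$. Summing over all iterations and levels gives $O(Nh^2\log N)$.

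Keep the representatives in a balanced search tree ordered by $|b|$, and keep membership flags for $S$ at each level. Step 1 then takes $O(|A|+\log N)$ time. It is executed $O(\log N)$ times between consecutive phases, for a total of $O(N\log^2N)$.

Together with Lemma 6, this gives $O(Nh^2\log N)=O(Nq^2\log^3N)$ operations outside the flow computations. By [18], those computations take expected time $O(Nh\log^{O(1)}(Nq))$, which is $O(Nq^2\log^{O(1)}N)$.

Finally, every balance is a sum of input values. The rounding only compares $N^5|b|$ with integer multiples of $\Delta$ whose multipliers are at most $N^5$. The flow subroutine receives only polynomially bounded integers. This proves the assertion about encoding lengths. □

## References

1. Aggarwal, A., Klawe, M.M., Moran, S., Shor, P., Wilber, R.: Geometric applications of a matrix-searching algorithm. Algorithmica **2**, 195–208 (1987)
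2. Apostolico, A., Atallah, M.J., Larmore, L.L., McFaddin, S.: Efficient parallel algorithms for string editing and related problems. SIAM J. Comput. **19**, 968–988 (1990)
3. Arndt, C., Distante, R., Hussain, M.A., Østerdal, L.P., Huong, P.L., Ibraimo, M.: Ordinal welfare comparisons with multiple discrete indicators: a first order dominance approach and application to child poverty. World Dev. **40**, 2290–2301 (2012)
4. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. J. ACM **72**(3) (2025)
5. Dadush, D., Orlin, J.B., Sidford, A., Végh, L.A.: From incremental transitive cover to strongly polynomial maximum flow. arXiv:2510.20368 (2025)
6. Eppstein, D.: Offline algorithms for dynamic minimum spanning tree problems. J. Algorithms **17**, 237–250 (1994)
7. Felzenszwalb, P.F., Veksler, O.: Tiered scene labeling with dynamic programming. In: IEEE Conference on Computer Vision and Pattern Recognition (2010)
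8. Jagadish, H.V.: A compression technique to materialize transitive closure. ACM Trans. Database Syst. **15**, 558–598 (1990)
9. Kamae, T., Krengel, U., O'Brien, G.: Stochastic inequalities on partially ordered spaces. Ann. Probab. **5**, 899–912 (1977)
10. Müller, A., Wiesel, J.: Almost stochastic dominance via optimal transport. arXiv:2607.28215 (2026)
11. Orlin, J.B.: A faster strongly polynomial minimum cost flow algorithm. Oper. Res. **41**, 338–350 (1993)
12. Orlin, J.B.: Max flows in O(nm) time, or better. In: Proceedings of STOC 2013, pp. 765–774 (2013)
13. Østerdal, L.P.: The mass transfer approach to multivariate discrete first order stochastic dominance: direct proof and implications. J. Math. Econ. **46**, 1222–1228 (2010). For the general equivalence, see also [9].
14. Range, T.M., Østerdal, L.P.: First-order dominance: stronger characterization and a bivariate checking algorithm. Math. Program. **173**, 193–219 (2019)
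15. Schmidt, J.P.: All highest scoring paths in weighted grid graphs and their application to finding all approximate repeats in strings. SIAM J. Comput. **27**, 972–992 (1998)
16. Shaked, M., Shanthikumar, J.G.: Stochastic Orders. Springer, Berlin (2007)
17. Thorup, M.: Compact oracles for reachability and approximate distances in planar digraphs. J. ACM **51**, 993–1024 (2004)
18. Wice, A.: Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496 (2026)
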